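\documentclass[conference,10pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HR}{\mathrm{HR}}
\newcommand{\BHR}{\mathrm{BHR}}
\newcommand{\nb}{\overline{n}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{pro}{Proposition}
\newtheorem{lem}[pro]{Lemma}

\begin{document}

\title{Unimodal Popularity: Sharp Error Bounds for the Che Approximation
of LRU Caches with a Dynamic Catalog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When documents are continually published and then forgotten, the requests
to a cache are commonly modeled by a Poisson cluster process, and the LRU
hit ratio is computed by the Che approximation. The known error estimates
for this method are asymptotic or depend on the traffic distribution.

We give bounds that hold for every publication rate and every distribution
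of popularity profiles with finite mean volume, provided that each profile
is unimodal. For a cache of $C$ equal-size documents, the error is at most
a fraction $C^Ce^{-C}/C!<(2\pi C)^{-1/2}$ of the estimate, and this
constant is optimal for each $C$. The absolute errors at all cache sizes
add up to less than $5/6$. For non-increasing profiles, including the Box
Model, the estimate is always an upper bound and the errors add up to less
than $1/2$, which is again optimal. With two popularity peaks, the error
can exceed $1/10$ at any given cache size. The first bound extends, with an
additional term $1/C$, to the byte hit ratio for documents of size at most
one.
\end{abstract}

\section{Introduction}

An operator who dimensions a cache needs to know which fraction of the
requests a given amount of memory will serve. For video traffic, the answer
depends on the renewal of the catalog, since a document attracts most of
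its audience during a limited period. Olmos, Kauffmann, Simonian and
Carlinet \cite{OKSC} describe this by a Poisson process of publications,
each of which triggers a Poisson process of requests with a random,
time-varying intensity, or \emph{profile}. Their main result is an explicit
estimate of the hit ratio of a Least-Recently-Used (LRU) cache for
rectangular profiles, the \emph{Box Model}.

That estimate rests on the Che approximation, which treats the random
eviction time as a constant. Its error was later shown to be $O(1/C)$ when
the distribution of the profiles is fixed and regular enough, and the
publication rate grows in proportion to the cache size $C$ \cite{OGS}. This
does not tell how wrong the estimate can be for a given cache, in which
direction it errs, or which profiles are safe.

We answer these questions here. Apart from a finite mean number of requests
per document, our only assumption on the profiles is that each one is
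unimodal: popularity rises, possibly at once, and then falls. Volumes,
lifespans and shapes may be dependent and heavy-tailed, and no smoothness
is required. For documents of equal size, we prove that:
\textbf{\emph{(i)}} the worst error, relative to the estimate, is exactly
$C^Ce^{-C}/C!$, and it is approached within the Box Model, so that the rate
$1/C$ is not uniform;
\textbf{\emph{(ii)}} the sum of the absolute errors over all cache sizes is
nevertheless below $5/6$;
\textbf{\emph{(iii)}} for non-increasing profiles, the approximation never
underestimates the hit ratio, and the optimal bound on the sum is $1/2$;
\textbf{\emph{(iv)}} no uniform bound tending to zero exists if two peaks
are allowed.
We also extend the bound in \emph{(i)}, up to a term $1/C$, to the byte hit
ratio for documents of random size at most one.

Section~\ref{sec:related} reviews earlier results. The model and the bounds
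are stated in Section~\ref{sec:analysis}, and their tightness is examined
in Section~\ref{sec:tight}. All proofs are gathered in the appendix.

\section{Related Work}
\label{sec:related}

Two lines of research are relevant: the accuracy of the Che approximation,
and the shape of lifetime distributions.

For a fixed catalog with independent requests, the approximation goes back
to Fagin \cite{Fagin} and to Che, Tung and Wang \cite{Che}. Fricker, Robert
and Roberts \cite{FRR} explain its accuracy by a central limit argument.
For a fixed catalog with independent stationary request processes, Jiang,
Nain and Towsley \cite{JNT} obtain an error $O(\sqrt{\log C/C})$, under
conditions on the popularities and the inter-request times.

The cluster, or shot-noise, model was proposed independently in
\cite{Traverso} and \cite{OKSC}. Leonardi and Torrisi \cite{LT} prove limit
theorems for its eviction time, together with a first non-asymptotic bound
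on the hit ratio error. That bound contains a free parameter and the local
variation of the estimated curve, and it must be evaluated for each traffic
distribution. The work closest to ours is that of Olmos, Graham and
Simonian \cite{OGS}. They obtain an exact integral formula for the hit
ratio, which is our starting point, and deduce the coefficient of $1/C$ in
the error when the miss function is twice continuously differentiable and
the publication rate is proportional to $C$. Neither work gives a bound
that is uniform in the traffic distribution.

Random document sizes are listed as a further problem in both \cite{OKSC}
and \cite{OGS}. Approximations with variable sizes are discussed in
\cite{FRR,LT,CheNote}. Recently, Gao, Simchi-Levi and Yao \cite{GSY} proved
convergence to a characteristic-time formula, in the proportional regime,
for a model of conversations whose size grows with each request.

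On the second topic, we borrow from reliability theory the classes of
distributions with decreasing failure rate (DFR) and decreasing failure
rate average (DFRA). Their closure under mixing \cite{BP} and their
relation to the total time on test transform \cite{BC} are classical.
Decreasing failure rates have been used to obtain convexity in the
optimization of timer-based caches \cite{FRP}. What is new here, as far as
we know, is that every unimodal profile produces DFRA inter-request times.
One step of our proof is an averaged form of the theorem of Hodges and
Lehmann \cite{HL} that the difference of two i.i.d.\ unimodal variables is
unimodal.

\section{Mathematical Analysis}
\label{sec:analysis}

We first recall the model and the exact expression of the hit ratio. We
then state the general bounds, refine them for the Box Model, and finally
introduce document sizes.

\subsection{Catalog and Request Model}

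Documents are published according to a Poisson process on $\RR$ with rate
$\gamma>0$. Each one carries an independent copy of a random measurable
function $\Lambda:\RR\to[0,\infty)$, its profile, which vanishes on
$(-\infty,0)$. Given the publication times and the profiles, documents are
requested independently, one published at time $s$ according to a Poisson
process with intensity $\Lambda(\cdot-s)$. We assume throughout that
\[
0<\nb:=\E\int_\RR\Lambda(u)\dd u<\infty .
\]

A profile is \textbf{unimodal} if, for some $u_0$, it is non-decreasing on
$(-\infty,u_0)$ and non-increasing on $(u_0,\infty)$. The mode $u_0$ may
differ between documents. A profile is \textbf{decaying} if one can take
$u_0=0$. Rectangular, exponential and power-law profiles are decaying,
while Gamma and log-normal profiles are unimodal.

The cache holds $C\ge1$ documents and applies the LRU policy. Its hit ratio
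is $\HR(C)=\E[H]/\nb$, where $H$ is the number of hits of a typical
document. By Slivnyak's theorem, this document can be regarded as an
independent one added to the stationary system at time $0$.

Define the \textbf{miss function}
\begin{equation}
m(t)=\E\int_\RR\Lambda(u)\exp\Big(-\int_u^{u+t}\Lambda(v)\dd v\Big)\dd u .
\label{eq:m}
\end{equation}
It is the mean number of misses per document when a document is evicted $t$
time units after its latest request. It is continuous and non-increasing,
with $m(0)=\nb$ and limit $m_\infty=\E[1-e^{-\int\Lambda}]>0$. Hence
\[
\Xi(t)=\gamma\int_0^t m(s)\dd s
\]
is an increasing $C^1$ bijection of $[0,\infty)$, and we can set
\begin{equation}
h(x)=1-\frac{m(\Xi^{-1}(x))}{\nb},\qquad x\ge0 .
\label{eq:h}
\end{equation}
The function $h$ is continuous and non-decreasing, with $h(0)=0$ and limit
$h_\infty=1-m_\infty/\nb<1$.

\begin{pro}[\cite{OKSC,OGS}]
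\label{pro:exact}
The number of distinct documents requested in an interval of length $t$ is
a Poisson variable with mean $\Xi(t)$. Moreover,
\[
\HR(C)=\E[h(G_C)],
\]
where $G_C$ has density $x^{C-1}e^{-x}/(C-1)!$ on $(0,\infty)$.
\end{pro}

The \textbf{Che approximation} replaces the eviction time by the
characteristic time $t_C=\Xi^{-1}(C)$. Its estimate of $\HR(C)$ is
therefore $h(C)$.

\subsection{General Error Bounds}

Although $G_C/C$ concentrates around $1$, Proposition~\ref{pro:exact} gives
no uniform estimate by itself, because $h$ could rise abruptly near $C$.
The following properties exclude this behavior.

\begin{pro}
\label{pro:shape}
If $\Lambda$ is almost surely unimodal, then
\begin{itemize}
\item[(i)] $t\mapsto-t^{-1}\log(m(t)/\nb)$ is non-increasing on
$(0,\infty)$;
\item[(ii)] $m+m_\infty/3$ is log-convex.
\end{itemize}
If $\Lambda$ is almost surely decaying, then
\begin{itemize}
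\item[(iii)] $m$ is log-convex.
\end{itemize}
\end{pro}

The ratio $m/\nb$ is the survival function of the time, possibly infinite,
from a typical request to the next one for the same document. Properties
(i) and (iii) say that this time is DFRA and DFR, respectively. The latter
is easy, since the hazard rate decreases after each request. The former is
the core of the proof: after a request made during the rising phase the
hazard rate increases, and (i) holds only once all the requests to the
document are pooled.

We now state our main result. For real $C\ge1$, let
\[
\kappa_C=\frac{C^{\lfloor C\rfloor}e^{-C}}{\lfloor C\rfloor!}.
\]
By Stirling's formula, $\kappa_C\sim(2\pi C)^{-1/2}$, and
$\kappa_C<(2\pi C)^{-1/2}$ for every integer $C$.

\begin{pro}[Main result]
\label{pro:main}
Assume that $\Lambda$ is almost surely unimodal. For every $\gamma>0$ and
every integer $C\ge1$,
\begin{equation}
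|\HR(C)-h(C)|\le\kappa_C\,h(C).
\label{eq:point}
\end{equation}
Furthermore, for every $\gamma>0$,
\begin{equation}
\sum_{C=1}^{\infty}|\HR(C)-h(C)|
\le\frac{h_\infty}{2}+\frac{h_\infty^2}{3}<\frac56 .
\label{eq:sum}
\end{equation}
\end{pro}

Bound \eqref{eq:point} is relative, so it remains informative for small hit
ratios. For $C=10^4$, it guarantees an error below $0.4\%$ of the estimate.
Bound \eqref{eq:sum} shows that a given traffic can be close to the worst
case at few cache sizes only: the mean absolute error over the sizes
$1,\dots,K$ is less than $5/(6K)$.

\subsection{Application to Decaying Profiles and the Box Model}

For decaying profiles, the sign of the error is also determined.

\begin{pro}
\label{pro:decay}
Assume that $\Lambda$ is almost surely decaying. Then $h$ is concave and,
for every $\gamma>0$ and every integer $C\ge1$,
\begin{equation}
(1-\kappa_C)\,h(C)\le\HR(C)\le h(C).
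\label{eq:sandwich}
\end{equation}
Furthermore,
\begin{equation}
\sum_{C=1}^\infty\big(h(C)-\HR(C)\big)\le\frac{h_\infty}{2}<\frac12 .
\label{eq:sumdecay}
\end{equation}
\end{pro}

In the Box Model, $\Lambda=\lambda\mathbf 1_{[0,\tau]}$ for a random pair
$(\lambda,\tau)$, and \eqref{eq:m} gives $h(C)=\E[M]/\E[\lambda\tau]$ with
\[
M=\begin{cases}
\lambda\tau-1+e^{-\lambda\tau}, & \tau<t_C,\\
(\lambda\tau-1)(1-e^{-\lambda t_C})+\lambda t_Ce^{-\lambda t_C},
 & \tau\ge t_C.
\end{cases}
\]
This is the estimate of \cite[Proposition~3]{OKSC}. By
\eqref{eq:sandwich}, it is a rigorous upper bound on the hit ratio, and it
becomes a lower bound when multiplied by $1-\kappa_C$. This holds for any
joint distribution with $0<\E[\lambda\tau]<\infty$, in particular for an
empirical one.

\subsection{Documents of Variable Size}

Let each document now carry an independent copy of a pair $(\Lambda,S)$,
where the size $S\in(0,1]$ may depend on the profile in any way. The
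capacity is a real number $C\ge1$, the unit being the largest possible
size. Upon a miss, the least recently used documents are evicted until the
new one fits. The byte hit ratio is
\[
\BHR(C)=\frac{\E[SH]}{\E[S\int\Lambda]}.
\]
Define $m_S$ by inserting the factor $S$ in the expectation \eqref{eq:m},
and set
\[
\Xi_S(t)=\gamma\int_0^tm_S(s)\dd s,\qquad
h_S(x)=1-\frac{m_S(\Xi_S^{-1}(x))}{m_S(0)} .
\]
Then $\Xi_S(t)$ is the mean total size of the distinct documents requested
during $t$ time units, and $h_S(C)$ is the Che estimate of $\BHR(C)$.

\begin{pro}
\label{pro:size}
If $\Lambda$ is almost surely unimodal and $0<S\le1$, then for every
$\gamma>0$ and every real $C\ge1$,
\[
|\BHR(C)-h_S(C)|\le\Big(\kappa_C+\frac1C\Big)\,h_S(C).
\]
\end{pro}

\section{Tightness of the Bounds}
\label{sec:tight}

We check in turn \emph{\textbf{(i)}} the constants and \emph{\textbf{(ii)}}
the assumption of a single peak.

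\emph{(i)} The worst case is approached by identical boxes that are long
and rarely published.

\begin{pro}
\label{pro:tight}
Fix an integer $K\ge1$ and consider the Box Model with $\lambda=1$, a
deterministic lifespan $\tau$, and $\gamma=K/\tau$. As $\tau\to\infty$, we
have $h(K)\to1$,
\[
h(K)-\HR(K)\to\kappa_K,\qquad
\sum_{C\ge1}\big(h(C)-\HR(C)\big)\to\frac12 .
\]
\end{pro}

The supremum of $|\HR(C)-h(C)|$ over all unimodal models is thus exactly
$\kappa_C$, for each $C$. The factor $\kappa_C$ in \eqref{eq:point} and
\eqref{eq:sandwich} and the factor $1/2$ in \eqref{eq:sumdecay} cannot be
lowered. Taking $S=1$ shows that the leading term of
Proposition~\ref{pro:size} is optimal as well. In this example the number
of live documents is Poisson with mean $K$. The approximation predicts that
they all fit in a cache of size $K$, whereas their number exceeds $K$ by an
amount of order $\sqrt K$ with probability bounded away from zero.

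\emph{(ii)} One additional peak destroys uniform accuracy.

\begin{pro}
\label{pro:two}
For every integer $C\ge1$, there exist $\gamma>0$ and a deterministic
profile made of two boxes such that
\[
|\HR(C)-h(C)|>1/10 .
\]
\end{pro}

\section{Conclusion}

For a dynamic catalog, the accuracy of the Che approximation follows from a
qualitative property of the traffic: each document has a single popularity
peak. Under this assumption we have found the exact worst-case error at
each cache size, and bounded the total error along the hit ratio curve. The
estimate for the Box Model, in particular, becomes a two-sided bound.

These results compare the approximation with the exact hit ratio of the
model; they do not address the fit of the model to a trace. The best
absolute constant in \eqref{eq:sum} lies between $1/2$ and $5/6$ and is not
determined here. For variable sizes, we have treated the byte hit ratio
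only, and the fraction of requests served remains to be studied.

\appendices
\section{Technical Proofs}

We first prove two inequalities for a single profile. Both are linear in
the miss function, so that they pass to random profiles by taking
expectations. We write $x^+=\max(x,0)$. For an integrable function
$\rho\ge0$ on $\RR$ and a given $t\ge0$, set
\[
a(u)=\rho(u),\quad b(u)=\rho(u+t),\quad w(u)=\int_u^{u+t}\rho(v)\dd v .
\]
Primes on these functions denote derivatives in $u$. Since $w'=b-a$ almost
everywhere and $w$ vanishes at $\pm\infty$,
\begin{equation}
m_\rho(t):=\int_\RR ae^{-w}\dd u=\int_\RR be^{-w}\dd u .
\label{eq:sym}
\end{equation}
We have $m=\E[m_\Lambda]$ and $m_\rho(\infty)=1-e^{-\|\rho\|_1}$. Three
remarks apply when $\rho$ is unimodal.

\emph{Smoothing.} By translation, we take the mode to be $0$. The level
sets $\{\rho>z\}$, $z>0$, are then, up to null sets, bounded intervals
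containing $0$. Hence $\rho$ is an $L^1$ limit of finite positive
combinations of indicators of such intervals. Each indicator is in turn an
$L^1$ limit of smooth, compactly supported, non-negative functions with
mode $0$. Moreover,
\[
|m_\rho(t)-m_\sigma(t)|\le(1+\|\rho\|_1)\|\rho-\sigma\|_1,
\qquad 0\le t\le\infty .
\]
Monotonicity and convexity are preserved by pointwise limits. In
Lemmas~\ref{lem:first} and~\ref{lem:second}, we may therefore assume that
$\rho$ is smooth, compactly supported and not identically zero. In that
case,
\begin{equation}
\begin{aligned}
m_\rho'(t)&=-\int_\RR ab\,e^{-w}\dd u,\\
m_\rho''(t)&=\int_\RR(ab^2-ab')\,e^{-w}\dd u .
\end{aligned}
\label{eq:der}
\end{equation}

\emph{Splitting.} Let $t>0$. The function $b-a$ is non-negative for
$u\le-t$, non-increasing on $[-t,0]$ and non-positive for $u\ge0$. There is
thus $u_*\in[-t,0]$ such that $w'\ge0$ on $(-\infty,u_*]$ and $w'\le0$ on
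$[u_*,\infty)$. We put
\[
c=a(u_*)=b(u_*),\qquad W=w(u_*)=\max w>0 .
\]
For $u\le u_*$, we have $a'(u)\ge0$, and unimodality gives
$\rho\ge\min(a(u),b(u))=a(u)$ on $[u,u+t]$.

\emph{Time reversal.} Replacing $\rho$ by $\rho(-\,\cdot)$ and $u$ by
$-u-t$ exchanges $a$ and $b$ and preserves $w$, $c$ and $W$. It also
exchanges the two sides of $u_*$.

\begin{lem}[First-order inequality]
\label{lem:first}
If $\rho\ge0$ is integrable and unimodal, then for every $\theta\in\RR$ the
function
\[
t\mapsto\frac{e^{\theta t}m_\rho(t)-m_\rho(0)}{t}
\]
is non-decreasing on $(0,\infty)$.
\end{lem}

\begin{IEEEproof}
The derivative of this function has the sign of
$e^{-\theta t}m_\rho(0)+(\theta t-1)m_\rho(t)+tm_\rho'(t)$. The profile
$u\mapsto t\rho(tu)$ has miss function $s\mapsto m_\rho(ts)$, and $\theta$
is arbitrary. It is therefore enough to take $t=1$ and prove that
\[
D:=e^{-\theta}m_\rho(0)+(\theta-1)m_\rho(1)+m_\rho'(1)\ge0 .
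\]

\paragraph{First step: decomposition}
Let
\[
g_\theta(y)=e^{-\theta}+(\theta-1-y)e^{-y}.
\]
It equals $e^{-y}(e^z-1-z)$ with $z=y-\theta$, so it is non-negative. For a
continuous function $\varphi$ on $[0,W]$, let
\[
Q[\varphi]=\int_\RR a\,(w-b)\,\varphi(w)\dd u .
\]
By \eqref{eq:der}, $D=\int a\,g_\theta(w)\dd u+Q[e^{-y}]$, where $e^{-y}$
stands for the function $y\mapsto e^{-y}$. We restrict the first integral
to $[u_*,\infty)$ and use $a\ge a-b=-w'$ to get
\begin{equation}
D\ge\int_0^Wg_\theta(y)\dd y+Q[e^{-y}].
\label{eq:D}
\end{equation}
Using the identity $a(w-b)=b(w-a)-ww'$ on $[u_*,\infty)$, we also obtain
\begin{equation}
Q[\varphi]=\int_0^Wy\,\varphi(y)\dd y-I_-[\varphi]-I_+[\varphi],
\label{eq:Q}
\end{equation}
where
\begin{align*}
I_-[\varphi]&=\int_{-\infty}^{u_*}a\,(b-w)\,\varphi(w)\dd u,\\
I_+[\varphi]&=\int_{u_*}^{\infty}b\,(a-w)\,\varphi(w)\dd u .
\end{align*}
To estimate these integrals, define
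\begin{align*}
P(u)&=\int_0^1s\,\rho(u+s)\dd s,\\
N(u)&=\int_0^1(1-s)\,\rho(u+s)\dd s .
\end{align*}
Then $P+N=w$, $P'=b-w$ and $N'=w-a$. For $u\le u_*$ we have $\rho\ge a(u)$
on $[u,u+1]$, and hence
\begin{equation}
P\ge a/2,\quad N\ge a/2,\quad N'\ge0\quad\text{on }(-\infty,u_*].
\label{eq:PN}
\end{equation}
Time reversal exchanges $P$ with $N$, and $I_-$ with $I_+$.

\paragraph{Second step: constant test function}
Integration by parts, together with $a'\ge0$ and \eqref{eq:PN}, gives
\[
I_-[1]=cP(u_*)-\int_{-\infty}^{u_*}a'P\dd u\le cP(u_*)-\frac{c^2}{4}.
\]
By time reversal, $I_+[1]\le cN(u_*)-c^2/4$. Thus
\begin{equation}
Q[1]\ge\frac{W^2}{2}-cW+\frac{c^2}{2}\ge0 .
\label{eq:Q1}
\end{equation}
(The inequality $Q[1]\ge0$ also follows from \cite{HL}.)

\paragraph{Third step: hinge test functions}
For $0<v\le W$, let $\varphi_v(y)=(v-y)^+$. We claim that
\begin{equation}
I_-[\varphi_v]\le\frac{5v^3}{48}.
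\label{eq:hinge}
\end{equation}
For $u\le-1$, $\rho$ is non-decreasing on $[u,u+1]$, so $P'=b-w\ge0$. On
$[-1,u_*]$, $b$ is non-increasing and $w$ is non-decreasing. Consequently,
there is $u_1\in[-1,u_*]$ such that $P'\ge0$ on $(-\infty,u_1]$ and
$P'\le0$ on $(u_1,u_*]$. The contribution of the latter interval to
$I_-[\varphi_v]$ is non-positive.

On $(-\infty,u_1]$, put $\alpha=\min(P,N)$ and $R=P+\alpha$. The functions
$P$, $\alpha$ and $R$ are Lipschitz and non-decreasing there, and they
vanish near $-\infty$. By \eqref{eq:PN}, $a\le2\alpha\le R\le w$, so that
\[
I_-[\varphi_v]\le\int_{-\infty}^{u_1}2\alpha\,(v-R)^+\dd P .
\]
Each increment of $\alpha$ is at most the corresponding increment of $R$.
We can thus write $\alpha=A(R)$, where $A$ is non-decreasing and
$1$-Lipschitz on $[0,R(u_1)]$. Extend $A$ by the constant $\alpha(u_1)$
beyond $R(u_1)$; then $0\le A(r)\le r/2$ for all $r\ge0$. We change
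variables using $P=R-A(R)$, extend the range of the non-negative integrand,
and integrate by parts:
\begin{align*}
I_-[\varphi_v]&\le\int_0^v2A(r)(v-r)\big(1-A'(r)\big)\dd r\\
&=\int_0^v\big[2A(r)(v-r)-A(r)^2\big]\dd r .
\end{align*}

For $r\le v/2$, we have $A(r)\le r/2\le v-r$. The last integrand is then at
most $r(v-r)-r^2/4$, whose integral over $[0,v/2]$ is $7v^3/96$.

For $r\ge v/2$, the inequality $Av/2-A^2\le v^2/16$ bounds the integrand by
\[
2A(r)\Big(\frac{3v}4-r\Big)+\frac{v^2}{16}
\le2A\Big(\frac{3v}4\Big)\Big(\frac{3v}4-r\Big)+\frac{v^2}{16},
\]
where we used the monotonicity of $A$. The right-hand side has integral
$v^3/32$ over $[v/2,v]$. As $7/96+1/32=5/48$, claim \eqref{eq:hinge}
follows.

The same bound holds for $I_+$ by time reversal, and \eqref{eq:Q} yields
\begin{equation}
Q[\varphi_v]\ge\frac{v^3}{6}-\frac{5v^3}{24}=-\frac{v^3}{24}.
\label{eq:Qv}
\end{equation}

\paragraph{Fourth step: conclusion}
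For $0\le y\le W$, Taylor's formula at $W$ reads
\[
e^{-y}=e^{-W}+e^{-W}\varphi_W(y)+\int_0^W\varphi_v(y)\,e^{-v}\dd v .
\]
By linearity of $Q$, \eqref{eq:Q1} and \eqref{eq:Qv},
\begin{align}
Q[e^{-y}]&\ge-\frac1{24}\Big(W^3e^{-W}+\int_0^Wv^3e^{-v}\dd v\Big)
\nonumber\\
&=-\frac18\int_0^Wv^2e^{-v}\dd v .
\label{eq:Qe}
\end{align}
For $v>0$, let $J(v)=\min_\theta\int_0^vg_\theta(y)\dd y$, so that
$J(0+)=0$. The integral is convex in $\theta$, and its $\theta$-derivative
vanishes at $\theta_v=\log\big(v/(1-e^{-v})\big)$. Therefore
\[
J'(v)=g_{\theta_v}(v)=e^{-v}(e^z-1-z),
\]
where
\[
z=v-\theta_v=\frac v2+\log\frac{\sinh(v/2)}{v/2}\ge\frac v2 .
\]
It follows that $J'(v)\ge v^2e^{-v}/8$, whence
\[
\int_0^Wg_\theta(y)\dd y\ge J(W)\ge\frac18\int_0^Wv^2e^{-v}\dd v .
\]
With \eqref{eq:D} and \eqref{eq:Qe}, this proves that $D\ge0$.
\end{IEEEproof}

\begin{lem}[Second-order inequality]
\label{lem:second}
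If $\rho\ge0$ is integrable and unimodal, then for every $\theta\in\RR$ the
function $t\mapsto e^{\theta t}\big(m_\rho(t)+m_\rho(\infty)/3\big)$ is
convex on $[0,\infty)$.
\end{lem}

\begin{IEEEproof}
We must show that, for $t>0$,
\begin{equation}
m_\rho''+2\theta m_\rho'+\theta^2m_\rho\ge-\theta^2m_\rho(\infty)/3 .
\label{eq:second}
\end{equation}
In \eqref{eq:der}, we apply on $(-\infty,u_*]$ the identity
\[
(ab^2-ab')e^{-w}=(a'b+a^2b)e^{-w}-(ab\,e^{-w})' ,
\]
which produces the boundary term $-c^2e^{-W}$. By \eqref{eq:sym}, we also
have $m_\rho=\frac12\int(a+b)e^{-w}\dd u$. The left-hand side of
\eqref{eq:second} is therefore $B_-+B_+$, where
\begin{multline*}
B_-=\int_{-\infty}^{u_*}\Big[a'b+a^2b-2\theta ab
+\theta^2\frac{a+b}2\Big]e^{-w}\dd u\\
-\frac{c^2}{2}e^{-W}
\end{multline*}
and $B_+$ is the same expression for the reversed profile. Substituting
$b=a+w'$ and
\[
\frac{c^2}2e^{-W}=\int_{-\infty}^{u_*}\Big(aa'-\frac{a^2w'}2\Big)e^{-w}\dd u,
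\]
we find
\begin{multline*}
B_-=\int_{-\infty}^{u_*}\Big[a'w'+a(a-\theta)^2\\
+\frac32\Big(a-\frac{2\theta}3\Big)^2w'-\frac{\theta^2}6w'\Big]e^{-w}\dd u .
\end{multline*}
The first three terms in the bracket are non-negative. Hence
$B_-\ge-\theta^2(1-e^{-W})/6\ge-\theta^2m_\rho(\infty)/6$. The same holds
for $B_+$, which proves \eqref{eq:second}.
\end{IEEEproof}

The last lemma concerns the variables $G_C$ only. We write
$\Delta_C[\psi]=\psi(C)-\E[\psi(G_C)]$ and, for $y>0$,
$\psi_y(x)=\min(x/y,1)$.

\begin{lem}[Gamma smoothing]
\label{lem:gamma}
\begin{itemize}
\item[(i)] For every integer $C\ge1$,
\[
\E(1-G_C/C)^+=\E(G_C/C-1)^+=\kappa_C .
\]
\item[(ii)] Let $\psi$ be continuous, bounded, concave and non-decreasing
on $[0,\infty)$, with $\psi(0)=0$. Then $\Delta_C[\psi]\ge0$ and
$\sum_{C\ge1}\Delta_C[\psi]\le\psi(\infty)/2$. The sum equals $1/2$ for
$\psi=\psi_y$ when $y$ is an integer.
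\end{itemize}
\end{lem}

\begin{IEEEproof}
The two expectations in (i) are equal because $\E[G_C]=C$. Their value
follows from $(C-x)x^{C-1}e^{-x}=(x^Ce^{-x})'$.

In (ii), the sign is given by Jensen's inequality. The densities of the
variables $G_C$ add up to $1$, so
\[
\sum_{C\ge1}\E(1-G_C/y)^+=\int_0^y(1-x/y)\dd x=\frac y2 .
\]
The trapezoidal rule overestimates the integral of a convex function, hence
\[
\frac12+\sum_{C\ge1}(1-C/y)^+\ge\frac y2 ,
\]
with equality for integer $y$. Subtracting proves (ii) for $\psi_y$. In
general, $\psi=\int\psi_y\,\mu(\mathrm dy)$ for the positive measure
$\mu(\mathrm dy)=-y\dd\psi'(y)$ on $(0,\infty)$, whose mass is
$\psi(\infty)$. Tonelli's theorem completes the proof.
\end{IEEEproof}

We turn to the propositions, starting for completeness with the known one.

\begin{IEEEproof}[Proof of Proposition~\ref{pro:exact}]
Publication times, marked by profiles and requests, form a stationary
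Poisson process. The number $X_t$ of documents requested in an interval of
length $t$ is thus Poisson with mean $\gamma\,\E\int(1-e^{-w})\dd u$, where
$w$ is built from $\rho=\Lambda$. The $t$-derivative of $1-e^{-w}$ is
$be^{-w}$, so this mean is $\Xi(t)$ by Tonelli's theorem and
\eqref{eq:sym}.

By the Mecke formula, $m(t)$ is the mean number of requests to the typical
document that are not followed by another one within time $t$. The mean
number of gaps of length at most $t$ between its consecutive requests is
therefore $\nb-m(t)=\nb\,h(\Xi(t))$. The other documents being independent
of it, a gap of length $t$ ends with a hit with probability
$\PP(X_t<C)=\PP(G_C>\Xi(t))$. Hence
\[
\HR(C)=\int_0^\infty\PP(G_C>x)\dd h(x)=\E[h(G_C)],
\]
as claimed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:shape}]
Fix $s>0$ and choose $\theta\ge0$ such that $m(s)=\nb e^{-\theta s}$.
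Taking expectations in Lemma~\ref{lem:first} shows that
$(e^{\theta t}m(t)-\nb)/t$ is non-decreasing. It vanishes at $s$, so
\begin{equation}
\begin{aligned}
m(t)&\le\nb e^{-\theta t}\quad\text{for }t\le s,\\
m(t)&\ge\nb e^{-\theta t}\quad\text{for }t\ge s .
\end{aligned}
\label{eq:cross}
\end{equation}
This gives (i).

A positive function $F$ is log-convex as soon as $e^{\theta t}F(t)$ is
convex for every real $\theta$: on a given interval, choose $\theta$ so
that the values at the two ends agree. Property (ii) thus follows by taking
expectations in Lemma~\ref{lem:second}.

If $\Lambda$ is decaying and $u>0$, then $t\mapsto\int_u^{u+t}\Lambda$ is
concave, so $t\mapsto\exp(\theta t-\int_u^{u+t}\Lambda)$ is convex. By
\eqref{eq:m}, $e^{\theta t}m(t)$ is convex for every $\theta$, which proves
(iii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Propositions~\ref{pro:main} and~\ref{pro:decay}]
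We treat a single cache size first, and then the sum.

\setcounter{paragraph}{0}
\paragraph{First step}
Let $0<x<y$, $s=\Xi^{-1}(x)$ and $t=\Xi^{-1}(y)$, and take $\theta$ as in
\eqref{eq:cross}. Then
\begin{align*}
\frac{\theta x}{\gamma\nb}&=\frac\theta\nb\int_0^sm(v)\dd v
\le1-e^{-\theta s}=h(x),\\
\frac{\theta(y-x)}{\gamma\nb}&=\frac\theta\nb\int_s^tm(v)\dd v\\
&\ge e^{-\theta s}-e^{-\theta t}\ge h(y)-h(x).
\end{align*}
Together these give $h(y)-h(x)\le(y-x)h(x)/x$, that is, $h(x)/x$ is
non-increasing. Since $h$ is non-decreasing, we deduce that for all $x\ge0$
and $C>0$,
\begin{equation}
h(C)\min(x/C,1)\le h(x)\le h(C)\max(x/C,1).
\label{eq:star}
\end{equation}
Set $x=G_C$ and take expectations. Proposition~\ref{pro:exact} and
Lemma~\ref{lem:gamma}(i) give \eqref{eq:point}, and with it the lower bound
in \eqref{eq:sandwich}.

\paragraph{Second step}
Let $\varepsilon=0$ for decaying profiles and $\varepsilon=1/3$ for general
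unimodal ones. By Proposition~\ref{pro:shape}, the continuous
non-decreasing function $-\log(m+\varepsilon m_\infty)$ is concave. It is
thus absolutely continuous, with a non-increasing right derivative
$\ell\ge0$ on $(0,\infty)$. Since $\Xi'=\gamma m$ lies between two positive
constants, $h$ is absolutely continuous. Differentiating \eqref{eq:h} gives
$h'=q\,\omega$ almost everywhere, with
\[
q(x)=\frac{\ell(\Xi^{-1}(x))}{\gamma\nb},\qquad
\omega(x)=1+\frac{\varepsilon m_\infty}{m(\Xi^{-1}(x))}.
\]
Here $q$ is non-increasing, while $\omega\ge1$ is continuous and
non-decreasing, with total increase $\varepsilon h_\infty$.

If $\varepsilon=0$, then $h$ is concave. As $h(C)-\HR(C)=\Delta_C[h]$,
Lemma~\ref{lem:gamma}(ii) completes the proof of
Proposition~\ref{pro:decay}.

If $\varepsilon=1/3$, define
\[
k(x)=\int_x^\infty q\dd\omega,\quad h_2(x)=\int_0^xk(y)\dd y,\quad
h_1=h+h_2 .
\]
Since $y\,q(y)\le\int_0^yq\le h_\infty$, Tonelli's theorem gives
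\[
h_2(\infty)=\int_0^\infty y\,q(y)\dd\omega(y)\le\frac{h_\infty^2}3 .
\]
The function $h_2$ is concave because $k$ is non-increasing. So is $h_1$,
because for $0<x<y$,
\begin{align*}
q(y)\omega(y)-q(x)\omega(x)&\le q(y)\big(\omega(y)-\omega(x)\big)\\
&\le k(x)-k(y).
\end{align*}
Lemma~\ref{lem:gamma}(ii) applies to both functions, and
\[
\sum_{C\ge1}|\Delta_C[h]|\le\frac{h_1(\infty)+h_2(\infty)}2
=\frac{h_\infty}2+h_2(\infty).
\]
This proves \eqref{eq:sum}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:size}]
We have $m_S=\E[S\,m_\Lambda]$, so Lemma~\ref{lem:first} gives
\eqref{eq:cross} for $m_S$, with $m_S(0)$ in place of $\nb$. Consequently,
\eqref{eq:star} holds for $h_S$.

Let $Z_x$ be the total size of the distinct documents requested in
$(0,\Xi_S^{-1}(x)]$. By the mapping theorem, the pairs formed by the first
request time after $0$ and the size of each document are the points of a
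Poisson process. Its time marginal is $\mathrm d\Xi$, which is locally
finite and has no atoms. Hence $Z$ is right-continuous and has independent
increments and jumps at most $1$. The calculation made for
Proposition~\ref{pro:exact}, weighted by $S$, gives $\E[Z_x]=x$. Thus
$Z_x-x$ is a martingale.

After a request, a document of size $S$ stays in the cache exactly as long
as the other documents requested since then have total size at most $C-S$.
Indeed, none of them is evicted before it, and all older ones are. The
size-weighted mean number of gaps of length at most $t$ is
$m_S(0)\,h_S(\Xi_S(t))$. Using $0<S\le1$ and arguing as for
Proposition~\ref{pro:exact}, we get
\begin{multline*}
\int_0^\infty\PP(Z_x\le C-1)\dd h_S(x)\le\BHR(C)\\
\le\int_0^\infty\PP(Z_x<C)\dd h_S(x).
\end{multline*}
Introduce the stopping times
\[
U=\inf\{x:Z_x>C-1\},\quad V=\inf\{x:Z_x\ge C\}.
\]
Since $h_S$ is continuous, the two integrals are $\E[h_S(U)]$ and
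$\E[h_S(V)]$. By \eqref{eq:star},
\begin{equation}
\frac{\E[U\wedge C]}{C}h_S(C)\le\BHR(C)\le\frac{\E[V\vee C]}{C}h_S(C).
\label{eq:UV}
\end{equation}

Put $\eta=\E(C-Z_C)^+$. Optional stopping gives
\[
\E[U\wedge C]=\E[Z_{U\wedge C}]\ge\E[Z_C\wedge(C-1)]\ge C-1-\eta .
\]
For $y>C$, let $V_y=(V\vee C)\wedge y$. If $Z_C\ge C$ then $V_y=C$, and
otherwise $Z_{V_y}\le C+1$. Optional stopping now gives
\[
\E[V_y]-C=\E[Z_{V_y}-Z_C]\le1+\eta .
\]
Letting $y\to\infty$, we obtain $\E[V\vee C]\le C+1+\eta$.

It remains to bound $\eta$. Retain each document counted in $Z_C$
independently, with probability equal to its size. The number $\Pi$ of
retained documents is Poisson with mean $C$, and its conditional
expectation given the documents is $Z_C$. By Jensen's inequality and a
telescoping sum,
\[
\eta\le\E(C-\Pi)^+=\sum_{j=0}^{\lfloor C\rfloor}(C-j)\frac{C^je^{-C}}{j!}
=C\kappa_C .
\]
Substitution in \eqref{eq:UV} ends the proof.
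\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:tight}]
Here $\nb=\tau$ and $m(t)=1+(\tau-t-1)e^{-t}$ for $t\le\tau$. As
$\tau\to\infty$, locally uniformly in $t$,
\[
m(t)/\nb\to e^{-t},\qquad\Xi(t)\to K(1-e^{-t}).
\]
For $x<K$, it follows that $\Xi^{-1}(x)\to-\log(1-x/K)$ and $h(x)\to x/K$.
As $h$ is non-decreasing and at most $1$, we get $h\to\psi_K$ pointwise on
$[0,\infty)$. By dominated convergence, $\Delta_C[h]\to\Delta_C[\psi_K]$
for every $C$.

Lemma~\ref{lem:gamma}(i) gives $\Delta_K[\psi_K]=\kappa_K$. By Fatou's
lemma and Lemma~\ref{lem:gamma}(ii), the lower limit of
$\sum_C\Delta_C[h]$ is at least $1/2$. The opposite inequality is
\eqref{eq:sumdecay}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:two}]
Let $\beta=5/4$, $p=1-e^{-\beta}$ and, for $0<\delta<1/2$,
\[
\Lambda=\frac\beta\delta
\big(\mathbf 1_{[0,\delta]}+\mathbf 1_{[1,1+\delta]}\big).
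\]
Then $\nb=2\beta$, $m(t)=2p$ for $\delta<t<1-\delta$, and $m(t)=2p-p^2$ for
$t>1+\delta$. Fix $\gamma$ such that $x_0:=2p\gamma\ne C$, and let
$\delta\to0$. The function $\Xi$ converges to an increasing bijection that
maps $1$ to $x_0$. For $x>0$ and $x\ne x_0$, we therefore have
\[
h(x)\to1-\frac p\beta+\frac{p^2}{2\beta}\mathbf 1_{\{x>x_0\}} .
\]
By Proposition~\ref{pro:exact} and dominated convergence,
\[
\HR(C)-h(C)\to\frac{p^2}{2\beta}
\Big(\PP(G_C>x_0)-\mathbf 1_{\{C>x_0\}}\Big).
\]
The bracket tends to $\PP(G_C>C)$ as $x_0\downarrow C$, and to
$-\PP(G_C\le C)$ as $x_0\uparrow C$. One of these limits has absolute value
at least $1/2$. Since $p^2/(4\beta)>0.101$, suitable choices of $\gamma$
and then of $\delta$ give an error larger than $1/10$.
\end{IEEEproof}

\end{document}
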